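\documentclass[10pt,twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\def\ve{\varepsilon}
\def\R{\mathbb R}
\def\HH{\mathcal H}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Additive Nonlinear Protocols over Static Signed Graphs: Convergence vs.\ Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Friendly and hostile agents that follow Altafini's linear protocol come to rest on every static signed graph. Proskurnikov, Matveev and Cao proved that two nonlinear versions of this protocol converge on strongly connected graphs for all $C^1$ couplings of positive slope, which need be neither identical nor odd. We determine how much of this survives on static graphs that are not strongly connected. The version that applies the couplings to differences of opinions always converges. The version that applies them to the opinions themselves obeys a dichotomy. A family of couplings gives convergence on all static signed graphs if and only if its members are proportional to one function $F\circ g$, where $g$ is odd and increasing and $F'$ is log-concave. With any other family, suitable quasi-strongly connected networks reproduce every continuous vector field on a cube to any accuracy, and some of them oscillate or generate arbitrary sequences of signs. For identical couplings that are unbounded in both directions, the criterion reduces to oddness. For identical $C^3$ couplings, we find the largest symmetric range of opinions in which convergence is guaranteed.
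\end{abstract}

\section{Introduction}

Consensus protocols are remarkably insensitive to the shape of the couplings. When cooperative agents move towards their neighbors, agreement follows from connectivity of the graph for wide classes of nonlinear interaction rules \cite{Lin,Wei}. It is natural to ask whether networks with hostile ties share this robustness.

The standard model of such networks is due to Altafini \cite{Altafini}. An agent is attracted to the opinions of its friends and to the opposites of the opinions of its enemies. On a strongly connected graph the opinions converge and agree in modulus. This property has been extended to time-varying graphs under joint strong connectivity \cite{PMC,MengShi,Liu,PC}. Without strong connectivity the moduli may differ, but the linear protocol still converges on every static graph. Its limits are described by the theory of interval bipartite consensus and bipartite containment \cite{MengDu,Meng17,Sek}.

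Altafini also introduced two additive nonlinear protocols with identical odd couplings. Proskurnikov, Matveev and Cao \cite[Theorem 5]{PMC} removed both restrictions: under their strong connectivity assumptions, the couplings may differ from arc to arc and need not be odd. Agreement in modulus does not extend to quasi-strongly connected graphs \cite[Example 1]{PMC}. However, the oscillating opinions in \cite[Example 2]{PMC} are driven by a switching graph. One may therefore hope that the convergence part of the nonlinear theorem extends to all static graphs, as in the linear case.

We find exactly when it does. For one protocol the extension holds in full. For the other it holds if and only if all couplings are proportional to a single function whose derivative becomes log-concave after an odd change of the opinion scale. This class contains all odd couplings, and also non-odd ones such as $e^x-1$ and shifted logistic curves. Outside it, static quasi-strongly connected networks can imitate any continuous vector field on a cube. For a non-odd polynomial coupling, four agents already suffice for a periodic solution.

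Oscillations are known in other nonlinear opinion models. In \cite{Biz} they appear when an attention parameter destabilizes the neutral state, and \cite{Kumar} finds orbits of period two in discrete time. In the protocols considered here, each agent moves continuously towards a mean of the opinions it perceives, and the largest modulus never grows. We know of no earlier characterization of the couplings for which these protocols converge on all static signed graphs.

Section~\ref{sec.prelim} fixes the notation, and Section~\ref{sec.setup} poses the problem. Section~\ref{sec.main} states the dichotomy, which Section~\ref{sec.apply} applies to identical couplings. The proofs are collected in Section~\ref{sec.proof}.

\section{Preliminaries}\label{sec.prelim}

We write $1:n$ for $\{1,\ldots,n\}$ and put $y^{\pm}=\max(\pm y,0)$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$.

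\subsection{Signed graphs}

A \emph{graph} is given by a constant real matrix $(a_{ij})_{i,j=1}^N$ with zero diagonal, and $\sigma_{ij}=\sgn a_{ij}$. As in \cite{PMC}, all graphs satisfy $a_{ij}a_{ji}\ge0$. If $a_{ij}\ne0$, there is an arc from $j$ to $i$, and $j$ is a \emph{neighbor} of $i$. This neighbor is \emph{friendly} if $a_{ij}>0$ and \emph{hostile} if $a_{ij}<0$. An agent without neighbors is a \emph{leader}.

The graph is \emph{strongly connected} if every node can be reached from every other node. It is \emph{quasi-strongly connected} (QSC) if all nodes can be reached from some node. A set of agents is \emph{closed} if it contains all neighbors of its members. A minimal non-empty closed set induces a strongly connected graph, possibly a single leader.

\subsection{Two classical theorems}

We use the lattice form of the Stone--Weierstrass theorem \cite{Stone}. Let $Q$ be compact, and let a closed linear subspace of $C(Q)$ contain the constants, separate points, and contain $G^+$ whenever it contains $G$. Then it equals $C(Q)$.

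We also use Hopf's theorem \cite{CR}. Let $\dot y=f(y,e)$, with $f\in C^2$, have an equilibrium that does not depend on the real parameter $e$. Suppose that at $e=e_0$ a simple pair of non-real eigenvalues of the linearization crosses the imaginary axis with non-zero speed, and no other eigenvalue lies on this axis. Then every neighborhood of $e_0$ contains a value of $e$ for which a non-constant periodic solution exists.

\section{Problem Setup}\label{sec.setup}

A \emph{coupling} is a function $h\in C^1(\R)$ with $h(0)=0$ and $h'>0$ everywhere. The two protocols of \cite[Section V-A]{PMC} are
\begin{align}
\dot x_i&=\sum_{j=1}^N|a_{ij}|\big(h_{ij}(\sigma_{ij}x_j)-h_{ij}(x_i)\big),\label{eq.out}\\
\dot x_i&=\sum_{j=1}^N|a_{ij}|\,h_{ij}(\sigma_{ij}x_j-x_i),\label{eq.diff}
\end{align}
where $x_i\in\R$ is the opinion of agent $i$ and the $h_{ij}$ are couplings. Our starting point is the static case of \cite[Lemmas 3, 6 and Theorem 5]{PMC}.

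\begin{lemma}\label{lem.known}
Solutions of \eqref{eq.out} and \eqref{eq.diff} are unique and exist for all $t\ge0$, and $|x(t)|_\infty$ is non-increasing. If the graph is strongly connected, all opinions converge and their limits have equal moduli.
\end{lemma}

Fix $R\in(0,\infty]$ and a range of opinions $J=(-R,R)$. By Lemma~\ref{lem.known}, a solution that starts in $J^N$ stays in a compact subset of $J^N$.

\begin{defn}
A non-empty family $\HH$ of couplings is \emph{convergent on $J$} if the solution of \eqref{eq.out} has a limit for every $N$, every graph, every choice of $h_{ij}\in\HH$ and every $x(0)\in J^N$.
\end{defn}

Our goal is to find all convergent families. Even a single cubic polynomial may fail to be convergent.

\emph{Example 1.} Let $h(x)=x^3-3x^2+4x$, so that $h'(x)=3(x-1)^2+1$. Agent $4$ is a leader with $x_4=3$. Agents $1,2,3$ trust the leader and form a hostile directed ring, as in the repressilator \cite{EL}. With unit weights, \eqref{eq.out} reads
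\[
\dot x_i=h(3)+h(-x_{i-1})-2h(x_i),\quad i\in1:3,
\]
where $x_0$ stands for $x_3$. At an equilibrium $x_i=T(x_{i-1})$ for a decreasing map $T$. Since $T\circ T\circ T$ is decreasing, there is at most one equilibrium. It is $(1,1,1)$, because $h(3)=12$, $h(-1)=-8$ and $h(1)=2$.

The Jacobian there is $-2I-13P$, where $P$ is a cyclic permutation matrix. One eigenvalue is $-15$, and the other two have real part $9/2$. The local stable manifold is thus one-dimensional, and so it is a piece of the invariant line $x_1=x_2=x_3$. By uniqueness, no solution can enter this line from outside. Hence \emph{the opinions fail to converge unless $x_1(0)=x_2(0)=x_3(0)$.}

\section{Main Results}\label{sec.main}

We first give the criterion for protocol \eqref{eq.out}, then describe what happens when it fails, and finally turn to protocol \eqref{eq.diff}.

\subsection{The convergence criterion}

\begin{defn}
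A coupling $h$ is \emph{tame on $J$} if $h=F\circ g$ on $J$, where $g\in C^1(J)$ and $F\in C^1(g(J))$ have positive derivatives, $g$ is odd, and $\log F'$ is concave.
\end{defn}

Odd couplings are tame on $\R$, with $g=h$. So are couplings with log-concave derivative, with $F=h$. Examples of the second kind are $e^x-1$ and $\tanh(x-a)+\tanh a$.

\begin{theorem}\label{thm.main}
For a non-empty family $\HH$ of couplings, the following statements are equivalent:
\begin{enumerate}
\item[(a)] $\HH$ is convergent on $J$;
\item[(b)] for every QSC graph and all $h_{ij}\in\HH$, the initial conditions of convergent solutions of \eqref{eq.out} are dense in $J^N$;
\item[(c)] on $J$, all members of $\HH$ are positive multiples of one coupling that is tame on $J$.
\end{enumerate}
\end{theorem}

In particular, two couplings that are not proportional on $J$ never form a convergent family there, even if both are odd.

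\subsection{Dynamics beyond the criterion}

When (c) fails, the rescaled opinions of $d$ agents can follow any prescribed vector field up to a small error in velocity.

\begin{theorem}\label{thm.univ}
Suppose that $\HH$ violates (c). Let $Q=[-M,M]^d$, let $f:Q\to\R^d$ be continuous, and let $\ve>0$. Then there exist a QSC graph with $N>d$ nodes, couplings $h_{ij}\in\HH$, a number $\eta>0$ and an open set $U\subset J^N$ such that, with $s(x)=(x_1,\ldots,x_d)/\eta$:
\begin{enumerate}
\item solutions of \eqref{eq.out} that start in $U$ remain in $U$;
\item there is a continuous map $\iota:Q\to U$ with $s(\iota(y))=y$;
\item along every solution in $U$, one has $|\dot s-f(s)|\le\ve$ at all times when $s\in Q$.
\end{enumerate}
\end{theorem}

Because the estimate holds on an unlimited time horizon, it has consequences for asymptotic behavior. The second one below is what we mean by chaos.

\begin{corollary}\label{cor.chaos}
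If $\HH$ violates (c), each of the following occurs for protocol \eqref{eq.out} on some QSC graph with couplings in $\HH$.
\begin{enumerate}
\item For all initial conditions in a non-empty open subset of $J^N$, the point $(x_1,x_2)$ stays away from the origin and rotates around it with angular speed in $[1/2,3/2]$.
\item There is $\eta>0$ such that, for every sequence $\omega_0,\omega_1,\ldots\in\{-1,1\}$, some solution in $J^N$ rotates in this way and satisfies $\omega_nx_3(t_n)\ge\eta$ for all $n$. Here $t_n$ is the time at which $n$ turns are completed.
\end{enumerate}
\end{corollary}

\subsection{Couplings of differences}

The protocols \eqref{eq.out} and \eqref{eq.diff} satisfy the same theorem in \cite{PMC}. Without strong connectivity they behave differently.

\begin{theorem}\label{thm.diff}
For every static graph and all couplings $h_{ij}$, every solution of \eqref{eq.diff} converges. The same holds for \eqref{eq.out} if the couplings are identical and all $a_{ij}\ge0$.
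\end{theorem}

Thus, for identical couplings, the restriction to tame functions in Theorem~\ref{thm.main} is caused entirely by hostility.

\section{Applications: Identical Couplings}\label{sec.apply}

We now make the criterion explicit for $\HH=\{h\}$.

\subsection{Unbounded couplings}

\begin{corollary}\label{cor.odd}
Let $h$ be a coupling with $h(\R)=\R$. Then $\{h\}$ is convergent on $\R$ if and only if $h$ is odd.
\end{corollary}

For these couplings, Altafini's oddness assumption is therefore necessary once all static graphs and all initial opinions are allowed. If $h\in C^2$, a very small network shows this, however slight the asymmetry of $h$.

\begin{theorem}\label{thm.four}
Let $h\in C^2$ be a non-odd coupling with $h(\R)=\R$. Then \eqref{eq.out} with $h_{ij}=h$ has a non-constant periodic solution on some QSC graph with four nodes. With at most three agents, all solutions of \eqref{eq.out} converge for arbitrary couplings.
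\end{theorem}

\subsection{The critical range of opinions}

Every $C^3$ coupling is tame on a small enough range, and the exact range is found from a scalar differential equation.

\begin{theorem}\label{thm.radius}
Let $h\in C^3$ be a coupling. Put $q=h''/h'$ and $q_\pm(x)=\pm q(\pm x)$, and let $m_*$ be the solution on $[0,\infty)$ of
\begin{equation}\label{eq.ode}
m''=-\max_\pm\,(q_\pm m'+q_\pm'm),\quad m(0)=1,\ m'(0)=0.
\end{equation}
Let $R_*$ be the first zero of $m_*$, with $R_*=\infty$ if there is none. Then $\{h\}$ is convergent on $(-R,R)$ if and only if $R\le R_*$.
\end{theorem}

\emph{Example 2.} Let $h'(x)=\exp(ax+bx^2)$. If $a=0$ or $b\le0$, then $h$ is tame on $\R$. Otherwise \eqref{eq.ode} reads $m''=-(2bxm)'-|a||m'|$. Since $m''<0$ whenever $m'=0$ and $m>0$, we have $m'\le0$ up to the first zero of $m$. Integration gives $m'+(2bx-|a|)m=-|a|$ there, so $R_*$ is determined by
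\[
|a|\int_0^{R_*}e^{bx^2-|a|x}\,dx=1.
\]
If $|x(0)|_\infty<R_*$, the opinions converge on every graph. On $(-R,R)$ with any $R>R_*$, Theorem~\ref{thm.univ} and Corollary~\ref{cor.chaos} apply.

\section{Proofs}\label{sec.proof}

Each agent moves towards a nonlinear mean of the opinions it perceives. Subsection~\ref{sub.conv} proves convergence when these means are non-expansive in some odd rescaling of the opinions. Subsection~\ref{sub.amp} shows that, if (c) fails, finitely many means can be combined into an amplifier. Subsection~\ref{sub.univ} turns this into the networks of Theorem~\ref{thm.univ}, and Subsection~\ref{sub.appl} treats the applications.

\subsection{Means and the proof of Theorem~\ref{thm.diff}}\label{sub.conv}

Let $i$ be an agent with neighbors, and let $\xi=(\xi_j)$ be indexed by these neighbors. In either protocol, $\dot x_i=\Phi_i(\xi,x_i)$ with $\xi_j=\sigma_{ij}x_j$. The function $\Phi_i$ has positive partial derivatives in the $\xi_j$ and a negative one in $x_i$. Hence $\Phi_i(\xi,\cdot)$ has a unique zero $\mu_i(\xi)$, which lies in $[\min\xi_j,\max\xi_j]$. We call $\mu_i$ the \emph{mean} of agent $i$. By the implicit function theorem, it is $C^1$ and has positive partial derivatives.

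Given a solution, let $\underline x_i,\overline x_i$ be the lower and upper limits of $x_i(t)$ as $t\to\infty$. Let $\underline\xi_j,\overline\xi_j$ be those of $\sigma_{ij}x_j(t)$. Then
\begin{equation}\label{eq.sandwich}
\mu_i(\underline\xi)\le\underline x_i\le\overline x_i\le\mu_i(\overline\xi).
\end{equation}
Indeed, if $c>\mu_i(\overline\xi)$, then $\Phi_i(\overline\xi,c)<0$. For large $t$, the derivative $\dot x_i$ is therefore below a negative constant whenever $x_i\ge c$, so $\overline x_i\le c$. The lower bound is symmetric. Bounds of this kind are standard in small-gain arguments for monotone subsystems \cite{ESS}.

\begin{lemma}\label{lem.conv}
Let $m:J\to(0,\infty)$ be continuous. Suppose that the mean $\mu$ of every agent with neighbors satisfies
\begin{equation}\label{eq.gauge}
\sum_j\partial_j\mu(\xi)\,m(\xi_j)\le m(\mu(\xi))
\end{equation}
whenever all $\xi_j\in J$. If $m$ is even, or if all $a_{ij}\ge0$, then every solution in $J^N$ converges.
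\end{lemma}
\begin{IEEEproof}
Put $g(x)=\int_0^xdy/m(y)$ and $\delta_j=g(\overline x_j)-g(\underline x_j)$. Leaders have $\delta_j=0$. Let $i$ be any other agent. Since $g$ is odd or all signs are positive, $g(\overline\xi_j)-g(\underline\xi_j)=\delta_j$ for each neighbor $j$ of $i$. Join $\underline\xi$ to $\overline\xi$ by the path
\[
\xi_j(\theta)=g^{-1}\big(g(\underline\xi_j)+\theta\delta_j\big),\quad\theta\in[0,1].
\]
Along this path,
\[
\frac{d}{d\theta}g(\mu_i(\xi))=\sum_j\frac{\partial_j\mu_i(\xi)\,m(\xi_j)}{m(\mu_i(\xi))}\,\delta_j.
\]
The coefficients are positive, and their sum is at most $1$ by \eqref{eq.gauge}. Integrating and using \eqref{eq.sandwich}, we obtain $\delta_i\le\sum_jp_{ij}\delta_j$, where $p_{ij}>0$ for all neighbors $j$ and $\sum_jp_{ij}\le1$.

Suppose that $\delta=\max_j\delta_j>0$. The last inequality shows that $\{i:\delta_i=\delta\}$ is closed. A minimal non-empty closed subset of it evolves autonomously on a strongly connected graph. Its opinions converge by Lemma~\ref{lem.known}, which contradicts $\delta>0$.
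\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.diff}]
Take $J=\R$. For \eqref{eq.diff}, adding a constant to all $\xi_j$ adds the same constant to $\mu_i$. Hence $\sum_j\partial_j\mu_i=1$, and \eqref{eq.gauge} holds with $m=1$.

For \eqref{eq.out} with couplings proportional to $h$, each mean has the form
\begin{equation}\label{eq.qa}
\mu(\xi)=h^{-1}\Big(\sum_jw_jh(\xi_j)\Big),\quad w_j>0,\ \sum_jw_j=1.
\end{equation}
Thus $\partial_j\mu=w_jh'(\xi_j)/h'(\mu)$, and \eqref{eq.gauge} holds with $m=1/h'$. If all $a_{ij}\ge0$, Lemma~\ref{lem.conv} applies.
\end{IEEEproof}

Call an even function $m:J\to(0,\infty)$ a \emph{gauge} for $h$ if the function $r$ defined by
\begin{equation}\label{eq.r}
r(h(x))=m(x)h'(x)
\end{equation}
is concave on the open interval $h(J)$. A gauge is automatically continuous.

\begin{lemma}\label{lem.tame}
A coupling is tame on $J$ if and only if it has a gauge. Moreover, (c) implies (a) in Theorem~\ref{thm.main}.
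\end{lemma}
\begin{IEEEproof}
The relation $g'=1/m$ matches positive continuous even functions $m$ with odd $C^1$ functions $g$ of positive slope. For $F=h\circ g^{-1}$, equation \eqref{eq.r} becomes $F'=r\circ F$. If either $r$ or $\log F'$ is concave, then both are locally Lipschitz, and $(\log F')'=r'\circ F$ almost everywhere. Since $F$ is an increasing diffeomorphism, both are concave. This proves the first claim.

Under (c), all means have the form \eqref{eq.qa} on $J$ with one tame $h$. For a gauge of $h$, inequality \eqref{eq.gauge} reads
\[
\sum_jw_j\,r(h(\xi_j))\le r\Big(\sum_jw_jh(\xi_j)\Big),
\]
which is Jensen's inequality. Lemma~\ref{lem.conv} gives (a).
\end{IEEEproof}

\begin{remark}
The link between monotonicity of $F''/F'$ and the behavior of means of the form \eqref{eq.qa} under translation is classical in the theory of risk aversion \cite{Pratt}.
\end{remark}

\subsection{Circuits and amplification}\label{sub.amp}

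An \emph{$\HH$-mean} is a function $\mu(\xi_1,\ldots,\xi_k)$ defined by
\begin{equation}\label{eq.mean}
\sum_{j=1}^kw_j\big(h_j(\xi_j)-h_j(\mu)\big)=0,\quad w_j>0,\ h_j\in\HH.
\end{equation}
These are the means that occur in \eqref{eq.out}. A \emph{circuit} is a function given by a finite formula built from variables and constants in $J$ by changes of sign and $\HH$-means. Circuits are $C^1$, and compositions of circuits are circuits. If the arguments and constants of a circuit lie in $[-\rho,\rho]$, so does its value.

The next lemma is the main step. Its proof builds a gauge by taking a supremum over all circuits, in the spirit of the Rota--Strang construction of norms for sets of matrices \cite{RS}.

\begin{lemma}\label{lem.amp}
If (c) fails, there is a non-decreasing circuit $\Theta$ of one variable with $\Theta(0)=0$ and $\Theta'(0)>1$.
\end{lemma}
\begin{IEEEproof}
Assume that there is no such circuit. For $x\in J$, let $m(x)\in[0,\infty]$ be the supremum of $\Psi'(0)$ over all non-decreasing circuits $\Psi$ of one variable with $\Psi(0)=x$. The constant $x$ is one such circuit. The identity circuit and our assumption give $m(0)=1$. Replacing $\Psi(y)$ by $-\Psi(-y)$ shows that $m$ is even.

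An $\HH$-mean of non-decreasing circuits is a non-decreasing circuit. By the chain rule, $m$ therefore satisfies \eqref{eq.gauge} for every $\HH$-mean.

Any point strictly between two others is an $\HH$-mean of them, for suitable weights. Let $x\in J$, $x\ne0$. Writing $0$ as a mean of $x$ and $-x$, we get $m(x)<\infty$ from \eqref{eq.gauge}. Writing $x$ as a mean of $0$ and another point of $J$, we get $m(x)>0$.

Take $h_1,h_2\in\HH$ and define $r_1,r_2$ by \eqref{eq.r}. Given $\xi_1<x<\xi_2$ in $J$, use the weights $w_j=1/|h_j(\xi_j)-h_j(x)|$ in \eqref{eq.mean}. Then $\mu(\xi_1,\xi_2)=x$ and
\[
\partial_j\mu(\xi_1,\xi_2)=\frac{w_jh_j'(\xi_j)}{w_1h_1'(x)+w_2h_2'(x)}.
\]
Inequality \eqref{eq.gauge} becomes $\sum_jw_jr_j(h_j(\xi_j))\le\sum_jw_jr_j(h_j(x))$, that is,
\begin{multline}\label{eq.slopes}
\frac{r_2(h_2(\xi_2))-r_2(h_2(x))}{h_2(\xi_2)-h_2(x)}\\
\le\frac{r_1(h_1(x))-r_1(h_1(\xi_1))}{h_1(x)-h_1(\xi_1)}.
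\end{multline}
For $h_1=h_2$, this says that $r_1$ is concave. So $m$ is a gauge for every member of $\HH$, and all members are tame.

For arbitrary $h_1,h_2$, let $\xi_1,\xi_2\to x$ in \eqref{eq.slopes}, and then exchange the roles of $h_1$ and $h_2$. This gives $r_1'(h_1(x))=r_2'(h_2(x))$ outside a countable set. The function $\log(mh_j')=\log r_j\circ h_j$ is locally Lipschitz, with derivative $r_j'(h_j(x))/m(x)$ almost everywhere. Hence $\log(mh_1')-\log(mh_2')$ is constant. Since $h_1(0)=h_2(0)=0$, the two couplings are proportional on $J$. Thus (c) holds, a contradiction.
\end{IEEEproof}

One amplifier is enough to approximate every function at small amplitudes.

\begin{lemma}\label{lem.approx}
If (c) fails, then for every cube $Q=[-M,M]^d$ and every $G\in C(Q)$,
\begin{equation}\label{eq.approx}
\lim_{\eta\downarrow0}\ \inf_\Psi\ \max_{s\in Q}\big|\Psi(\eta s)/\eta-G(s)\big|=0,
\end{equation}
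where $\Psi$ ranges over circuits of $d$ variables.
\end{lemma}
\begin{IEEEproof}
Fix $h\in\HH$ and a circuit $\Theta$ from Lemma~\ref{lem.amp}. Let $\mathcal A$ be the set of all $G\in C(Q)$ that satisfy \eqref{eq.approx}. It is closed in $C(Q)$, symmetric, and contains the coordinates and the constants. The mean \eqref{eq.qa} equals $\sum_jw_j\xi_j+o(|\xi|)$ near $0$, so $\mathcal A$ is convex. Composition with $\Theta$ shows that $\mathcal A$ is invariant under multiplication by $\Theta'(0)>1$. Hence $\mathcal A$ is a linear subspace. By the Stone--Weierstrass theorem, it remains to prove that $G\in\mathcal A$ implies $G^+\in\mathcal A$.

We first show that iterates of $\Theta$ act as a switch. The map $\Theta$ sends some interval $[-\rho,\rho]\subset J$ into itself, and $\Theta'(0)>1$. So it has a least positive fixed point $p_+$ and a greatest negative fixed point $p_-$. By monotonicity, the iterates $\Theta^n$ preserve $[p_-,p_+]$. They tend to $p_+$ uniformly on compact subsets of $(0,p_+]$, and to $p_-$ uniformly on compact subsets of $[p_-,0)$.

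Let $G\in\mathcal A$. Fix $\tau>0$ and an integer $K>\max|G|/\tau$. For every sufficiently small $\eta$ there are circuits $\Psi_k$, $k\in1:K$, with
\[
|\Psi_k(\eta s)/\eta-(G(s)-k\tau)|\le\tau/2,\quad\Psi_k(\eta s)\in[p_-,p_+]
\]
for $s\in Q$. Put $C_k=\Theta^n\circ\Psi_k$ and
\[
b_k(s)=\frac{h(C_k(\eta s))-h(p_-)}{h(p_+)-h(p_-)}\in[0,1].
\]
Choose $n$, depending on $\eta$, so large that $b_k\ge1-1/K$ where $G\ge(k+1)\tau$, and $b_k\le1/K$ where $G\le(k-1)\tau$. At each point of $Q$, at least $G^+/\tau-2$ indices are of the first kind, and at most $G^+/\tau+1$ indices are not of the second kind. Therefore $B=\tau\sum_kb_k$ satisfies $|B-G^+|\le3\tau$ on $Q$.

Put $w=\eta\tau h'(0)/(h(p_+)-h(p_-))$. For small $\eta$ we have $Kw<1$, and some $c\in J$ satisfies $(1-Kw)h(c)=-Kwh(p_-)$. The function
\[
\Psi=h^{-1}\Big(w\sum_kh(C_k)+(1-Kw)h(c)\Big)
\]
is a circuit, and $\Psi(\eta s)=h^{-1}(\eta h'(0)B(s))$. Since $0\le B\le K\tau$, the difference $\Psi(\eta s)/\eta-B(s)$ tends to $0$ uniformly as $\eta\downarrow0$. The upper limit in \eqref{eq.approx} for $G^+$ is thus at most $3\tau$, and $\tau$ was arbitrary.
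\end{IEEEproof}

\subsection{Proofs of Theorems~\ref{thm.main}, \ref{thm.univ} and Corollary~\ref{cor.chaos}}\label{sub.univ}

We realize the circuits by fast agents and feed their outputs back to $d$ slow agents. A similar passage from approximation of functions to approximation of dynamics is used for recurrent neural networks \cite{FN}. There the weights themselves provide arbitrary gain, whereas here gain has to come from Lemma~\ref{lem.amp}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm.univ}]
\emph{Step 1: circuits.} Fix $h\in\HH$. Put $\ve_1=\min(1,\ve/(4\sqrt d))$ and $G_i(s)=s_i+f_i(s)$. By Lemma~\ref{lem.approx}, we can choose $\eta$ with $\eta M<R$ and circuits $\Psi_1,\ldots,\Psi_d$ such that
\begin{gather}
|\Psi_i(\eta s)/\eta-G_i(s)|<\ve_1\quad(s\in Q),\label{eq.e1}\\
\Big|\frac{h(\eta y)}{\eta h'(0)}-y\Big|\le\ve_1\quad(|y|\le M+\max|f|+2).\label{eq.e2}
\end{gather}
Replace $\Psi_i$ by a mean of $\Psi_i$ and the constant $0$, with so little weight on the constant that \eqref{eq.e1} persists. Now each formula contains a constant. Choose $\rho<\rho'<R$ such that $\rho$ exceeds $\eta M$ and the moduli of all constants in the formulas.

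\emph{Step 2: the network.} Besides agents $1,\ldots,d$, take a leader $N$ and an agent $N-1$ whose only neighbor is $N$, hostile. Add one agent for each occurrence of a subformula in $\Psi_1,\ldots,\Psi_d$, as follows.
\begin{itemize}
\item The agent of a variable $x_k$ has the single friendly neighbor $k$.
\item The agent of a constant $c$ has the friendly neighbors $N$ and $N-1$, with weights for which the mean of $\rho$ and $-\rho$ is $c$.
\item The agent of $-\Psi$ has the agent of $\Psi$ as its single hostile neighbor.
\item The agent of an $\HH$-mean has the agents of its arguments as friendly neighbors, with the weights and couplings of \eqref{eq.mean}.
\end{itemize}
Let $o(i)$ be the agent of the whole formula $\Psi_i$. Agent $i\in1:d$ has the single friendly neighbor $o(i)$, with weight $1/h'(0)$. Unspecified couplings are $h$, and unspecified weights have modulus $1$.

This graph has no pair of opposite arcs. From the leader one reaches the constants, the agents $o(i)$, the agents $1,\ldots,d$, the variables, and hence all nodes. So the graph is QSC.

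Call all agents other than $1,\ldots,d$ and $N$ \emph{auxiliary}. Multiply all weights $a_{vj}$ of the auxiliary agents $v$ by a number $\kappa>0$, to be chosen below. This does not change their means $\mu_v$.

\emph{Step 3: the set $U$.} Order the auxiliary agents so that each comes after its auxiliary neighbors. Put $X_k(x)=x_k$ for $k\in1:d$ and $k=N$. For auxiliary $v$, define recursively $X_v=\mu_v((\sigma_{vj}X_j)_j)$. Each $X_v$ is a $C^1$ function of $x_1,\ldots,x_d,x_N$ only, and $X_{o(i)}=\Psi_i(x_1,\ldots,x_d)$ when $x_N=\rho$.

All estimates below are on the cube $|x|_\infty\le\rho'$. Choose $\gamma>0$ such that $|x_N-\rho|<\gamma$ implies $|X_{o(i)}-\Psi_i|\le\eta\ve_1/2$ for all $i$. Then choose tolerances $\tau_v\in(0,\eta\ve_1/2]$ in reverse order. By uniform continuity of the means, they can be chosen so that
\begin{equation}\label{eq.tol}
\big|\mu_v((\sigma_{vj}x_j)_j)-X_v(x)\big|\le\tau_v/2
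\end{equation}
whenever $|x_j-X_j(x)|\le\tau_j$ for all auxiliary neighbors $j$ of $v$. Define $U$ by the inequalities
\[
|x|_\infty<\rho',\quad|x_N-\rho|<\gamma,\quad|x_v-X_v(x)|<\tau_v,
\]
the last for all auxiliary $v$. Claim 2) holds with $\iota(y)$ given by $x_k=\eta y_k$, $x_N=\rho$ and $x_v=X_v$.

\emph{Step 4: invariance.} The first two inequalities persist along solutions. The equations of agents $1,\ldots,d,N$ do not involve $\kappa$, so $|\dot X_v|\le L$ with $L$ independent of $\kappa$. By \eqref{eq.mean} and the mean value theorem,
\[
\dot x_v=-\kappa\,c_v(x)\big(x_v-\mu_v((\sigma_{vj}x_j)_j)\big),
\]
where $c_v(x)\ge c_0>0$ and $c_0$ does not depend on $\kappa$. Take $\kappa$ so large that $\kappa c_0\tau_v>2L$ for all $v$.

At the first time that a solution leaves $U$, some auxiliary $v$ would satisfy $|x_v-X_v|=\tau_v$, while \eqref{eq.tol} still holds. Then
\[
\frac{d}{dt}|x_v-X_v|\le-\kappa c_0\tau_v/2+L<0,
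\]
which is impossible at a first exit. This proves claim 1).

\emph{Step 5: the slow agents.} Let $x\in U$ and $s=s(x)\in Q$. By \eqref{eq.e1} and the choice of $\gamma$ and $\tau_v$, the number $y=x_{o(i)}/\eta$ is within $2\ve_1$ of $G_i(s)$. By \eqref{eq.e2},
\[
\dot s_i=\frac{h(\eta y)-h(\eta s_i)}{\eta h'(0)}
\]
is within $2\ve_1$ of $y-s_i$. Hence $|\dot s_i-f_i(s)|\le4\ve_1$, which proves claim 3).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor.chaos}]
For claim 1), write $z=s_1+\mathrm is_2$. Apply Theorem~\ref{thm.univ} with $Q=[-2,2]^2$ and $\ve=1/4$ to the field
\begin{equation}\label{eq.clock}
\dot z=(1-|z|^2+\mathrm i)z.
\end{equation}
Its radial component is $3/8$ at $|z|=1/2$ and $-15/8$ at $|z|=3/2$. So the non-empty open set $U\cap\{1/2<|z|<3/2\}$ is positively invariant. In this set the angular speed differs from $1$ by at most $\ve/|z|\le1/2$.

For claim 2), we use \eqref{eq.clock} as a clock that updates two registers in turn, following Branicky \cite{Bran}. Let $T(u)$ be $6|u|-9$ clipped to $[-3,3]$. With $u=s_3$, $v=s_4$ and $Q=[-4,4]^4$, add to \eqref{eq.clock} the equations
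\[
\dot u=ks_2^-(v-u),\qquad\dot v=ks_2^+(T(u)-v).
\]
Choose $k,\ve>0$ with $16e^{-2k/3}+18\pi\ve\le1/2$, and apply Theorem~\ref{thm.univ}. Consider the solutions that start at $\iota(1,0,\alpha,0)$, $\alpha\in[-3,3]$, and put $u_n=u(t_n)$. While $s\in Q$, the clock behaves as in claim 1). Each half-turn lasts at most $2\pi$, and the integral of $|s_2|$ over it is at least $2/3$.

Suppose that $|u|,|v|\le7/2$ at $t_n$. Variation of constants gives the following bounds. In the first half-turn, $u$ moves by at most $2\pi\ve$, and $v$ ends at a value $v_*$ with
\[
|v_*-T(u_n)|\le8e^{-2k/3}+14\pi\ve.
\]
In the second half-turn, $v$ moves by at most $2\pi\ve$, and $u$ ends within $8e^{-2k/3}+4\pi\ve$ of $v_*$. Throughout the turn $|u|,|v|\le7/2+6\pi\ve<4$, so $s$ stays in $Q$. At $t_{n+1}$ both registers are within $1/2$ of $T(u_n)\in[-3,3]$. By induction,
\begin{equation}\label{eq.iter}
|u_{n+1}-T(u_n)|\le1/2\quad\text{for all }n.
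\end{equation}

Since the angular speed is positive, $t_n$ and $u_n$ depend continuously on $\alpha$. Suppose that the range of $u_n$ on a compact interval $P_n$ contains $[-2,2]$, as is true for $P_0=[-3,3]$. Then $u_n$ maps some compact interval $P_{n+1}\subset P_n$ onto $\omega_n[1,2]$. Since $T(\pm1)=-3$ and $T(\pm2)=3$, inequality \eqref{eq.iter} shows that the range of $u_{n+1}$ on $P_{n+1}$ again contains $[-2,2]$. Any $\alpha\in\bigcap_nP_n$ gives $\omega_nx_3(t_n)=\eta\omega_nu_n\ge\eta$ for all $n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.main}]
Lemma~\ref{lem.tame} shows that (c) implies (a), and (a) clearly implies (b). If (c) fails, then (b) fails by claim 1) of Corollary~\ref{cor.chaos}.
\end{IEEEproof}

\subsection{Proofs of Corollary~\ref{cor.odd} and Theorems~\ref{thm.four}, \ref{thm.radius}}\label{sub.appl}

By Theorem~\ref{thm.main} and Lemma~\ref{lem.tame}, the family $\{h\}$ is convergent on $J$ if and only if $h$ has a gauge on $J$.

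\begin{IEEEproof}[Proof of Corollary~\ref{cor.odd}]
Odd couplings are tame. Conversely, if $h$ has a gauge $m$ on $\R$, then $r$ is positive and concave on $h(\R)=\R$, hence constant. By \eqref{eq.r}, $h'$ is even, so $h$ is odd.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.four}]
Since $h'$ is not even, there is $a\ne0$ with $\gamma=h'(-a)/h'(a)>1$. Choose $\rho$ with the sign of $a$ and with $|\rho|$ so large that
\[
b=\frac{h(a)-h(-a)}{h(\rho)-h(a)}\in(0,\gamma-1).
\]
With a leader $x_4=\rho$ and parameters $\beta,e>0$, consider the QSC network
\begin{align*}
\dot x_1&=h(-x_2)-h(x_1)+b\big(h(\rho)-h(x_1)\big),\\
\dot x_2&=h(-x_1)-h(x_2)+b\big(h(\rho)-h(x_2)\big)\\
&\quad+\beta\big(h(x_3)-h(x_2)\big),\\
\dot x_3&=e\big(h(x_1)-h(x_3)\big).
\end{align*}
It has the equilibrium $(a,a,a)$. Put $\alpha=1+b<\gamma$, $S=2\alpha+\beta$ and $D=\alpha(\alpha+\beta)-\gamma^2$. The Jacobian at the equilibrium, divided by $h'(a)$, has the characteristic polynomial $\lambda^3+c_2\lambda^2+c_1\lambda+c_0$, where
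\[
c_2=S+e,\quad c_1=Se+D,\quad c_0=e(D+\gamma\beta).
\]
Take $\beta$ slightly below $(\gamma^2-\alpha^2)/\alpha$, so that $D<0<D+\gamma\beta$. Then
\[
c_2c_1-c_0=Se^2+(S^2-\gamma\beta)e+SD
\]
has a simple positive root $e_0$. At $e_0$ the characteristic polynomial is $(\lambda+c_2)(\lambda^2+c_1)$, with $c_2>0$ and $c_1=c_0/c_2>0$. For $e$ near $e_0$, its roots $\lambda_1,\bar\lambda_1,\lambda_3$ satisfy
\[
c_2c_1-c_0=-2\,|\lambda_1+\lambda_3|^2\operatorname{Re}\lambda_1.
\]
So the complex pair crosses the imaginary axis with non-zero speed, and Hopf's theorem gives a periodic solution.

Now let $N\le3$. Agents in minimal closed sets converge by Lemma~\ref{lem.known}. If only one agent lies outside these sets, it converges by \eqref{eq.sandwich}. Otherwise there are two such agents, say $1$ and $2$, and agent $3$ is a leader. Then $(x_1,x_2)$ obeys an autonomous planar system, and we use the usual argument for monotone systems \cite{Smith}. The off-diagonal entries of the Jacobian have the signs of $a_{12}$ and $a_{21}$. Since $a_{12}a_{21}\ge0$, both are non-negative after replacing $x_2$ by $-x_2$ if necessary. The velocity solves the variational equation, so it cannot leave $[0,\infty)^2$ or $(-\infty,0]^2$. If it enters neither set, it stays in one open quadrant. In all cases $x_1$ and $x_2$ are eventually monotone. Being bounded, they converge.
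\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.radius}]
On bounded intervals of $x$, the right-hand side of \eqref{eq.ode} is globally Lipschitz in $(m,m')$, so $m_*$ is well defined. Differentiating \eqref{eq.r} gives $r'(h(x))=m'(x)+q(x)m(x)$. Hence a positive even locally Lipschitz function $m$ is a gauge if and only if $m'+qm$ is non-increasing. By evenness, this means that $m'(0+)\le0$ and that both functions $m'+q_\pm m$ are non-increasing on $(0,R)$. If $R\le R_*$, the even extension of $m_*$ has these properties.

Conversely, let $m$ be a gauge with $m(0)=1$, and suppose that $R>R_*$. Put $p=m'/m$, using right derivatives. This function is right-continuous and has locally bounded variation. In the sense of measures on $(0,R)$, it satisfies $p'\le\Gamma(x,p)$, where
\[
\Gamma(x,p)=-p^2-\max_\pm\,(q_\pm p+q_\pm').
\]
On $[0,R_*)$, the function $p_*=m_*'/m_*$ satisfies $p_*'=\Gamma(x,p_*)$. Put $\Delta=p-p_*$, so that $\Delta(0)\le0$. On each compact subinterval of $[0,R_*)$ there is a constant $L$ with
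\[
\Delta(y)-\Delta(x)\le L\int_x^y|\Delta|\qquad(x\le y).
\]
Suppose that $\Delta(y)>0$ for some $y$, and let $x$ be the supremum of the points before $y$ where $\Delta\le0$. The displayed inequality gives $\Delta(x)\le0$. Gronwall's inequality on $[x,y]$ then gives $\Delta(y)\le0$, a contradiction. Thus $p\le p_*$, and so $m\le m_*$ on $[0,R_*)$. It follows that $m(R_*)\le0$, which is impossible for a gauge.
\end{IEEEproof}

\section{Conclusions and related works}

We have determined how far the convergence result of \cite{PMC} for additive nonlinear protocols extends to static graphs without strong connectivity. For couplings of differences it extends in full, which generalizes the convergence part of the linear theory \cite{MengDu,Meng17}. For couplings of opinions it extends exactly to families of proportional tame couplings. Every other family yields an amplifier, and with it networks that oscillate or behave chaotically.

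The criterion concerns all static graphs at once and does not decide convergence on a given graph. Theorem~\ref{thm.univ} gives no estimate of the number of agents, and the chaotic solutions of Corollary~\ref{cor.chaos} are not claimed to fill a set of positive measure. It remains open which signed graphs give convergence of \eqref{eq.out} for all couplings.

\end{document}
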